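\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\soft}{\operatorname{soft}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Polynomial Lower Bounds for Private Information Retrieval\\ with Pairwise Independent Linear Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many \emph{private information retrieval} schemes and \emph{locally decodable codes} hide the desired index by adding to their $k$ queries a random element of a fixed subgroup, such as a Shamir sharing of zero. If this mask only has to be uniform on each single query, then communication $n^{o(1)}$ is possible for an $n$-bit database. We prove that if the mask is uniform on each \emph{pair} of queries, then polynomial communication is necessary for every constant $k$. Precisely, such a scheme with $t$-bit queries, $\ell$-bit answers and recovery probability $1/2+\eps$ satisfies
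$n\leq(\ell/\eps)^{O(k)}(2t)^{O(k^2\log k)}$.
Only the queries are restricted: the answers and the reconstruction may be arbitrary functions, and the user may read all answer bits. For constant $k$ and $\eps$ and $\ell=n^{o(1)}$, the corresponding codes have length $\exp(n^{\Omega(1)})$.

For \emph{linear} schemes with Shamir masks of degree $T\geq 2$, and constant $k$ and $\eps$, we prove the sharper communication bound $\widetilde\Omega(n^{1/\lceil 2(k-1)/(T-1)\rceil})$. Woodruff and Yekhanin achieve $O(n^{1/\lfloor(2k-1)/T\rfloor})$ with a scheme of this kind. Our main tool for nonlinear schemes is a stability theorem for entropy-regularized best responses.
\end{abstract}

\section{Introduction}

\subsection{Locally decodable codes}

A locally decodable code (LDC) maps a message $x\in\bits^n$ to a string of $m$ symbols from $\Sigma=\bits^\ell$, in such a way that a randomized decoder can predict any $x_i$ from $k$ symbols of a noisy codeword. The central problem is how small $m$ can be when $k$ is constant.

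For $k=2$ and small alphabets, $m$ is exponential. Goldreich et al.~\cite{GKST} proved this for linear codes, and Kerenidis and de Wolf~\cite{KW} for all codes. Wehner and de Wolf~\cite{WW} extended the result to large alphabets, provided that the decoder looks at only a few bits of each symbol. They closed by asking for bounds that need no such condition on the symbols, and for strong bounds when $k\geq 3$. In both directions the published lower bounds on $m$ for general codes are still only polynomial~\cite{KT,AGKM}. Meanwhile the matching vector codes of Yekhanin~\cite{Yek} and Efremenko~\cite{Efr} have reached length $\exp(n^{o(1)})$ with three queries. A bound of the form $\exp(n^{\Omega(1)})$ for $k\geq 3$ therefore needs some hypothesis.

We give a hypothesis that concerns only the distribution of the queries. Reed--Muller decoders and matching vector decoders both query a tuple
$$
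(q_1,\ldots,q_k)=u+h.
$$
Here the positions of the code form an abelian group, $u$ depends on $i$, and the \emph{mask} $h$ is a random element of a fixed subgroup. For decoding along a random line, each coordinate of $h$ is uniform. For decoding along a random curve of degree at least 2, each pair of coordinates is uniform. We prove (Theorem~\ref{thm:main}) that every code with such pairwise independent masks satisfies
$$
n\leq(\ell/\eps)^{O(k)}(2\log m)^{O(k^2\log k)},
$$
where $\eps$ is the decoder's advantage. So $m=\exp(n^{\Omega(1)})$ for constant $k$ and $\eps$, even when $\ell$ is a small power of $n$. The encoding, the choice of $u$ and the decoder's output function are all arbitrary.

The closest earlier results we know concern locally \emph{correctable} codes, where every codeword symbol must be recoverable. Bhattacharyya and Gopi~\cite{BG} bound affine-invariant ones over constant alphabets by higher-order Fourier analysis. Bhattacharyya, Gopi and Tal~\cite{BGT} bound zero-error 2-query ones over large alphabets by growing a set of known positions. We assume neither correctability nor any symmetry of the set of codewords.

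As in~\cite{KT,KW,WW}, our proof extracts from the code a short description of $x$ that predicts its bits. We first replace the codeword by a randomized one that maximizes the decoder's advantage plus a small entropy bonus. Each symbol is then a ``soft best response'' to the symbols that are queried together with it, and can be estimated from a sample of them. Pairwise independence lets us choose the sample so that it consists of simpler positions: if a position is a sum of $w$ generators, then its sampled neighbors are sums of about $(1-\frac1{k-1})w$ generators. After $O(k\log\log m)$ rounds only a few positions are left, and we write their symbols down.

Responding to a sample is a standard technique for dense constraint problems~\cite{AKK,GGR}, and soft responses are the logit equilibria of~\cite{MP}. The difficulty here is that we iterate. The obvious estimate lets errors grow by a factor of order $k^2\ell/\eps$ per round, which is too much for a polynomial bound. We use the second-order optimality condition to reduce this factor to $k$, whatever the alphabet.

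\subsection{Private information retrieval}

In private information retrieval (PIR)~\cite{CGKS}, each of $k$ servers holds $x$. A user sends each server a $t$-bit query, receives an $\ell$-bit answer, and recovers $x_i$. The scheme is \emph{$T$-private} if no $T$ servers together learn anything about $i$. The list of all possible answers is an LDC.

For $T=1$, two servers suffice for communication $n^{o(1)}$, as Dvir and Gopi showed~\cite{DG}. Ball, Podolskii and Prior~\cite{BPP} recently improved this to $2^{O((\log\log n)^2)}$. The general 2-server lower bound of~\cite{WW} is $(5-o(1))\log n$, and Lee has raised the constant to 6 (see~\cite{BPP}). Polynomial lower bounds are known for two servers when the user reads few answer bits~\cite{GKST,WW}, and for bilinear group-based schemes~\cite{RY}.

The classical way to obtain $T$-privacy is to encode $i$ as a vector and share this vector with Shamir's scheme~\cite{BF,CGKS}. In this way Woodruff and Yekhanin~\cite{WY} achieve communication $O(n^{1/\lfloor(2k-1)/T\rfloor})$ for fixed $k$, an exponent first obtained with replicated sharing~\cite{BIK}. For $T=1$, this polynomial cost was overcome by better encodings of $i$ and better server computations, while the sharing stayed linear; see~\cite{BIKO} for this point of view. One may hope that the same can be done with Shamir shares of higher degree.

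We show that it cannot. For constant $k$ and $\eps$ and any $T\geq 2$, every scheme with $T$-wise independent masks needs communication $n^{\Omega(1)}$ (Theorem~\ref{thm:pir}). This covers Shamir sharing and additive sharing of an arbitrary, possibly randomized, encoding of $i$. If the queries have length $n^{o(1)}$, then the answers need $n^{\Omega(T/k)}$ bits. We know of no earlier polynomial lower bound for these schemes that allows arbitrary servers and long answers.

For linear schemes with Shamir masks we come close to the exact exponent. The optimal communication lies between
$$
\widetilde\Omega\left(n^{1/\lceil 2(k-1)/(T-1)\rceil}\right)
\qquad\mbox{and}\qquad
O\left(n^{1/\lfloor(2k-1)/T\rfloor}\right)
$$
(Theorem~\ref{thm:pirlinear}). The ratio of the two exponents tends to 1 as $T$ and $k/T$ both grow.

The hypothesis cannot simply be dropped. The Dvir--Gopi scheme has 1-wise independent masks, so $T\geq 2$ is necessary. Nor is $T$-privacy alone enough: the transformation of Barkol, Ishai and Weinreb~\cite{BIW}, applied to the codes of~\cite{Efr}, gives $T$-private schemes with constantly many servers and communication $n^{o(1)}$. Our results do not improve the lower bound for unrestricted 2-server PIR.

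\section{Preliminaries}\label{sec:prelim}

Throughout, $n\geq 2$, $k\geq 3$ and $t,\ell\geq 1$ are integers, $0<\eps\leq 1/2$, and $\Sigma=\bits^\ell$. We write $\log$ for the binary logarithm. The symbols $\widetilde O$ and $\widetilde\Omega$ hide constants and powers of $\log n$ that depend only on $k$ and $\eps$.

Let $G_1,\ldots,G_k$ be abelian groups of order at most $2^t$, and let $G=G_1\times\cdots\times G_k$. Each $G_s$ contains elements $b_{s,1},\ldots,b_{s,2t}$ whose subset sums cover it. Indeed, $G_s$ is a product of cyclic groups, and a cyclic factor of order $N\geq 2$ needs $\lceil\log N\rceil\leq 2\log N$ elements. For every $z\in G_s$ we fix a \emph{standard expansion} $z=v_1+\cdots+v_{2t}$ with $v_\mu\in\{0,b_{s,\mu}\}$.

\begin{definition}
A subgroup $H\leq G$ is \emph{$T$-wise independent} if its projection onto any $T$ of the factors is surjective.
\end{definition}

Equivalently, any $T$ coordinates of a uniformly random $h\in H$ are uniform and independent. Our main example is the group of \emph{Shamir masks of degree $T$}. Here $\F$ is a finite field, $\alpha_1,\ldots,\alpha_k\in\F$ are distinct and nonzero, every $G_s$ is $\F^\nu$, and
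$$
H=\{(\gamma(\alpha_1),\ldots,\gamma(\alpha_k)):\gamma\in\F[X]^\nu,\ \deg\gamma\leq T,\ \gamma(0)=0\}.
$$

\begin{definition}
A \emph{$(k,T,\eps)$-masked code} maps each $x\in\bits^n$ to $k$ \emph{blocks} $C_s(x):G_s\rightarrow\Sigma$, and has a $T$-wise independent subgroup $H\leq G$ and a decoder with the following properties.
\begin{enumerate}
\item On input $i\in[n]$, the decoder chooses $u\in G$ by any randomized procedure, chooses $h\in H$ uniformly and independently, and sets $q=u+h$.
\item It reads $a_s=C_s(x)(q_s)$ for all $s\in[k]$, and outputs a bit that is an arbitrary function of $i$, its randomness, and $a_1,\ldots,a_k$.
\item For all $x$ and $i$, the output equals $x_i$ with probability at least $1/2+\eps$.
\end{enumerate}
The length of the code is $m=\sum_s|G_s|$.
\end{definition}

A code indexed by a single group fits this definition after we repeat it $k$ times. Each query is uniform in its block, so these codes are smooth in the sense of~\cite{KT} when the blocks have equal size. We only need correctness on uncorrupted codewords.

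From now on $(i,q)$ denotes a uniformly random index together with the decoder's queries for it. If $T\geq 2$, then:
\begin{itemize}
\item[(P1)] For $s\neq r$, the pair $(q_s,q_r)$ is uniform on $G_s\times G_r$.
\item[(P2)] Let $(i,\rho)$ be distributed as $(i,q)$ conditioned on $q_s=0$, and fix $h\in H$. Then $(i,h+\rho)$ is distributed as $(i,q)$ conditioned on $q_s=h_s$.
\end{itemize}
The second property holds because $(i,h+q)$ and $(i,q)$ have the same distribution.

\begin{definition}\label{def:linear}
A $(k,T,\eps)$-masked code is \emph{linear} if there are a field $K$ and, for all $s$ and $z\in G_s$, a space $V_s(z)$ of functions $\bits^n\rightarrow K$ of dimension at most $\ell$, such that
$$
\Pr_{(i,q)}\left[x_i\in V_1(q_1)+\cdots+V_k(q_k)\right]\geq 2\eps .
$$
Here $x_i$ stands for the $i$th coordinate function.
\end{definition}

This covers two familiar situations. In the first, each codeword bit is a $GF(2)$-linear function of $x$, and the decoder is arbitrary. If $x_i$ is outside the span of the bits read, then for uniform $x$ the decoder succeeds with probability exactly $1/2$, which gives the inequality. In the second, the symbols are arbitrary functions of $x$ with values in a vector space over $K$, and the decoder always obtains $x_i$ as a linear combination of the field elements read.

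\begin{definition}
A $k$-server \emph{PIR scheme with $T$-wise independent masks}, query size $t$, answer size $\ell$ and recovery probability $1/2+\eps$ is a $(k,T,\eps)$-masked code used as follows. The user runs the decoder and sends $q_s$ to server $s$, who answers $C_s(x)(q_s)$. The communication is $k(t+\ell)$. The scheme is \emph{linear} if the code is.
\end{definition}

Such a scheme is perfectly $T$-private. Here are two examples.

\medskip\noindent
{\bf Curve scheme}~\cite{WY}{\bf .}
Fix $k>T\geq 1$, a field $\F$ with more than $k$ elements, and a degree $\Delta$. Assign to the indices distinct vectors $u^{(i)}\in\bits^\nu$ of weight $\Delta$, where $\nu=O(n^{1/\Delta})$. Let $Q(z)=\sum_i x_i\prod_{j:u^{(i)}_j=1}z_j$, so that $Q(u^{(i)})=x_i$. Server $s$ receives $u^{(i)}+\gamma(\alpha_s)$, for a Shamir mask of degree $T$. It returns all partial derivatives of $Q$ of order less than $e$ at this point. The user then knows $Q(u^{(i)}+\gamma(X))$ modulo each $(X-\alpha_s)^e$. If $\Delta T<ke$, he can interpolate and evaluate at $X=0$. This scheme is linear. Taking $e=2$ gives $t,\ell=O(n^{1/\lfloor(2k-1)/T\rfloor})$. Taking $e=\lfloor\Delta T/k\rfloor+1$ gives $t=O(n^{1/\Delta})$ and $\ell=O(n^{T/k})$, for every fixed $\Delta$.

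\medskip\noindent
{\bf Matching vector schemes}~\cite{Efr,DG}{\bf .}
Server $s$ receives $z+\beta_su^{(i)}$, where $z$ is uniform in $\mathbb Z_N^\nu$, the $\beta_s$ are constants, and the $u^{(i)}$ come from a matching vector family. The mask is $(z,\ldots,z)$. It is 1-wise but not pairwise independent, and the communication is $n^{o(1)}$.

\section{Stability of Soft Best Responses}\label{sec:stability}

In this section we fix a $(k,2,\eps)$-masked code and a message $x$, and put $\lambda=k\ell/\eps$. Of the two properties above we use only (P1).

\subsection{An optimal randomized codeword}

For $a\in\Sigma^k$, let $f_i(q,a)\in[-1,1]$ be the expectation of $(-1)^{\rm output}$ when the decoder has input $i$ and is given the answers $a$. The expectation is over the decoder's randomness, conditioned on its queries being $q$. The functions $f_i$ do not depend on $x$. Define the \emph{payoff}
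$$
g(i,q,a)=(-1)^{x_i}f_i(q,a).
$$

A \emph{table} $p_s$ for block $s$ assigns to each $z\in G_s$ a distribution $p_s(z)$ on $\Sigma$, with probabilities $p_s(z,c)$. For tables $p=(p_1,\ldots,p_k)$, the \emph{value} $V(p)$ is the expected payoff when, given $(i,q)$, the $a_s$ are drawn independently from $p_s(q_s)$. The codeword of $x$ gives deterministic tables of value at least $2\eps$.

The \emph{score} $\theta_s[p](z,c)$ is the expected payoff conditioned on $q_s=z$, when $a_s$ is set to $c$ and the other answers are drawn from their tables. It does not depend on $p_s$. For $\vartheta\in\R^\Sigma$, let $\soft(\vartheta)$ be the distribution on $\Sigma$ that is proportional to $e^{\lambda\vartheta(c)}$.

Let $S$ denote Shannon entropy with natural logarithms. By compactness there are tables $p^*$ that maximize
$$
\Phi(p)=V(p)+\frac1\lambda\sum_{s=1}^k\E_{z\in G_s}S(p_s(z)).
$$
We fix one such maximizer.

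\begin{lemma}\label{lem:optimal}
We have $V(p^*)\geq\eps$, and $p^*_s(z)=\soft(\theta_s[p^*](z,\cdot))$ for all $s$ and $z$. In particular, all $p^*_s(z,c)$ are positive.
\end{lemma}

\begin{proof}
The codeword shows that $\Phi(p^*)\geq 2\eps$, and the entropy term is at most $k\ell/\lambda=\eps$. For the second claim, vary only the distribution $\pi=p_s(z)$, and let $\vartheta=\theta_s[p^*](z,\cdot)$. Up to an additive constant and a positive factor, $\Phi$ equals $\lambda\sum_c\pi(c)\vartheta(c)+S(\pi)$. This is a constant minus the relative entropy of $\pi$ with respect to $\soft(\vartheta)$, so its unique maximizer is $\soft(\vartheta)$.
\end{proof}

Write $\E^*$ for expectation over $(i,q)$ and answers drawn from $p^*$. For functions on $G_s\times\Sigma$ we use the inner product
$$
\langle\alpha,\alpha'\rangle=\E_{z\in G_s}\sum_cp^*_s(z,c)\alpha(z,c)\alpha'(z,c)
$$
and its norm $\|\cdot\|$. Call $\alpha$ \emph{centered} if $\sum_cp^*_s(z,c)\alpha(z,c)=0$ for every $z$. The orthogonal projection $\Pi$ onto centered functions subtracts this mean at each $z$. Every table can be written as $p_s=p^*_s\cdot(1+\delta_s)$ with $\delta_s$ centered. We call $\delta_s$ the \emph{deviation} of $p_s$.

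The first-order effect of block $r$ on a different block $s$ is described by the operator
$$
(J_{sr}\beta)(z,c)=\lambda\,\E^*\left[g(i,q,a)\,\beta(q_r,a_r)\mid q_s=z,\ a_s=c\right].
$$
Pointwise it can magnify by a factor $\lambda$. On average it does not magnify at all.

\begin{lemma}\label{lem:contraction}
If $\beta:G_r\times\Sigma\rightarrow\R$ is centered, then $|J_{sr}\beta|\leq\lambda\|\beta\|$ everywhere, and $\|\Pi J_{sr}\beta\|\leq\|\beta\|$.
\end{lemma}

\begin{proof}
By (P1), conditioning on $(q_s,a_s)$ does not change the distribution of $(q_r,a_r)$. So the first bound follows from $|g|\leq 1$ and Cauchy--Schwarz.

For the second, put $\alpha=\Pi J_{sr}\beta$. Replace $p^*_s$ by $p^*_s(1+\tau\alpha)$ and $p^*_r$ by $p^*_r(1+\tau\beta)$. For all small real $\tau$ these are tables with positive entries. As $\Phi$ is maximal at $\tau=0$, its second derivative there is nonpositive:
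$$
2\,\E^*\left[g\cdot\alpha(q_s,a_s)\beta(q_r,a_r)\right]-\frac{\|\alpha\|^2+\|\beta\|^2}{\lambda}\leq 0 .
$$
The expectation equals $\langle\alpha,J_{sr}\beta\rangle/\lambda=\|\alpha\|^2/\lambda$. Hence $\|\alpha\|\leq\|\beta\|$.
\end{proof}

\subsection{Responding to approximate tables}

Near $p^*$, the soft response is described well by these operators.

\begin{theorem}\label{thm:stability}
Let $0<4\lambda\eta\leq D\leq 1/(18k^2\lambda^2)$, and fix $s$ and $z\in G_s$. For each $r\neq s$, let $p_r$ be a table whose deviation satisfies $\|\delta_r\|\leq D$. Suppose $\vartheta\in\R^\Sigma$ satisfies $|\vartheta(c)-\theta_s[p](z,c)|\leq\eta$ for all $c$. Define $\zeta(c)=\soft(\vartheta)(c)/p^*_s(z,c)-1$. Then for all $c$,
$$
|\zeta(c)|\leq 3k\lambda D
\qquad\mbox{and}\qquad
\Big|\zeta(c)-\sum_{r\neq s}(\Pi J_{sr}\delta_r)(z,c)\Big|\leq D .
$$
\end{theorem}

\begin{proof}
Abbreviate $\delta_r(q_r,a_r)$ to $\delta_r$, and let all block indices below range over $[k]\setminus\{s\}$. We have $\theta_s[p](z,c)=\E^*[g\prod_r(1+\delta_r)\mid q_s=z,a_s=c]$, and
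$$
\prod_r(1+\delta_r)=1+\sum_r\delta_r+\sum_{r<r'}\delta_r\delta_{r'}\prod_{r''<r}(1+\delta_{r''}).
$$
Given $q$, the answers are independent, and each $1+\delta_{r''}$ is nonnegative with mean 1. So each term of the last sum contributes at most $\E^*[|\delta_r\delta_{r'}|\mid q_s=z]$ in absolute value. By Cauchy--Schwarz and (P1), this is at most $D^2$. Therefore $\psi=\lambda(\vartheta-\theta_s[p^*](z,\cdot))$ satisfies
$$
\psi=\sum_r(J_{sr}\delta_r)(z,\cdot)+\xi,
\qquad
|\xi|\leq\lambda\eta+\frac{\lambda k^2D^2}{2}\leq\frac D4+\frac D{36}.
$$
Let $M=k\lambda D\leq 1/18$. Lemma~\ref{lem:contraction} gives $|\psi|\leq M$. Subtract from $\psi$ its mean under $p^*_s(z)$, and call the result $\psi'$. Then $|\psi'|\leq 2M\leq 1$, and $\psi'$ differs from $\sum_r(\Pi J_{sr}\delta_r)(z,\cdot)$ by at most $D/2+D/18$.

By Lemma~\ref{lem:optimal}, $1+\zeta=e^{\psi'}/Z$, where $Z$ is the mean of $e^{\psi'}$ under $p_s^*(z)$. We have $0\leq e^{\psi'}-1-\psi'\leq 4M^2$, and hence $1\leq Z\leq 1+4M^2$. It follows that
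$$
|\zeta-\psi'|=\left|\frac{e^{\psi'}-1-\psi'}{Z}-(1+\psi')\left(1-\frac1Z\right)\right|\leq 8M^2 .
$$
Since $8M^2\leq M$, we get the first bound. Since $8M^2\leq 8D/18$, we get the second.
\end{proof}

\section{Lower Bounds for Masked Codes}

We now construct tables that are nearly as good as $p^*$ but have a short description, and then count descriptions. Afterwards we give a sharper version of the argument for linear codes.

\subsection{Constructing good tables from few symbols}\label{sec:construct}

Keep the notation of Section~\ref{sec:stability}, and set
$$
d=k-1,\qquad
L=\lceil d\ln(2t)\rceil,\qquad
\eta=\frac1{72k^{L+1}\lambda^3},\qquad
R=\left\lceil\frac{2(t(2t+3k)+\ell+1)}{\eta^2}\right\rceil .
$$
Let $D_j=4\lambda\eta k^j$, so that $D_{L-1}=1/(18k^2\lambda^2)$. Define
$$
w_L=2t,\qquad w_{j-1}=w_j-\lfloor w_j/d\rfloor+1 .
$$
From $\lfloor w/d\rfloor\geq(w-d+1)/d$ we get $w_{j-1}-(2d-1)\leq(1-1/d)(w_j-(2d-1))$. Hence $w_j\leq 2t+2d$ for all $j$, and $w_0\leq 2d-1$.

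\medskip\noindent
{\bf Addresses and rules.}
A level-$j$ \emph{address} in block $s$ is a pair $(v,y)$. Its \emph{old part} is $v\in G_s^{w_j}$, and its \emph{new part} is $y=(y_r)_{r\neq s}\in G_s^d$. The address \emph{points to} the sum of all entries of $v$ and $y$.

A \emph{rule} $P_{j,s}$ assigns a distribution on $\Sigma$ to every such address. For each old part $v$ it induces a table $P^v_{j,s}$: we let $P^v_{j,s}(z)$ be the average of $P_{j,s}(v,y)$ over all $y$ for which $(v,y)$ points to $z$. The rule is \emph{accurate} if, for every $v$, the deviation of $P^v_{j,s}$ has norm at most $D_j$.

At level 0 we let $P_{0,s}(v,y)=p^*_s(z)$, where $z$ is the position pointed to. These rules are accurate.

\medskip\noindent
{\bf Lifting an address to a mask.}
Since $H$ is pairwise independent, for $r\neq s$ and $z\in G_s$ we can fix an element $\Lambda_{sr}(z)\in H$ whose $s$th coordinate is $z$ and whose $r$th coordinate is 0. For each $j\geq 1$ and $s$, also fix a map $\sigma:[w_j]\rightarrow[k]\setminus\{s\}$ that takes every value at least $\lfloor w_j/d\rfloor$ times. These choices do not depend on $x$. To a level-$j$ address $(v,y)$ in block $s$ we associate
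$$
h(v,y)=\sum_{\mu=1}^{w_j}\Lambda_{s,\sigma(\mu)}(v_\mu)+\sum_{r\neq s}\Lambda_{sr}(y_r)\ \in H .
$$
Its $s$th coordinate is the position that $(v,y)$ points to. For $r\neq s$, let $v^{(r)}\in G_r^{w_{j-1}}$ be the list consisting of
\begin{itemize}
\item the entries $\Lambda_{s,\sigma(\mu)}(v_\mu)_r$ for all $\mu$ with $\sigma(\mu)\neq r$,
\item the single entry $\sum_{r'\neq r,s}\Lambda_{sr'}(y_{r'})_r$,
\item zeros, as needed to reach length $w_{j-1}$.
\end{itemize}
The entries of $v^{(r)}$ sum to $h(v,y)_r$. Moreover, \emph{$v^{(r)}$ does not depend on $y_r$}. This is the purpose of the new part: it will let us apply the norm bound of Lemma~\ref{lem:contraction}.

\medskip\noindent
{\bf Samples and votes.}
Let $j\geq 1$, and suppose the rules of level $j-1$ have been fixed. A level-$j$ \emph{sample} for block $s$ is generated as follows.
\begin{enumerate}
\item Draw $(i,\rho)$ from the distribution of $(i,q)$ conditioned on $q_s=0$.
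\item Independently for each $r\neq s$, draw a new part $y^{(r)}\in G_r^d$ uniformly among those whose entries sum to $\rho_r$.
\item If $j=1$, also draw a function $B_r:G_r\rightarrow\Sigma$ for each $r\neq s$. Each value $B_r(z)$ is drawn from $p^*_r(z)$, independently of everything else.
\end{enumerate}
The sample's \emph{vote} for the symbol $c$ at the address $(v,y)$ is defined as follows. Put $q=h(v,y)+\rho$ and $a_s=c$. If $j=1$, the vote is $g(i,q,a)$ with $a_r=B_r(q_r)$. If $j\geq 2$, it is the expectation of $g(i,q,a)$ when the $a_r$ are drawn independently from $P_{j-1,r}(v^{(r)},y^{(r)})$.

Given $R$ samples, we define
$$
P_{j,s}(v,y)=\soft(\vartheta),
$$
where $\vartheta(c)$ is their average vote for $c$ at $(v,y)$. The same $R$ samples are used for all addresses.

\begin{lemma}\label{lem:accurate}
The samples can be chosen so that all rules $P_{j,s}$ with $j\leq L$ are accurate, and so that for every level-$L$ address $(v,y)$ pointing to $z\in G_s$,
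$$
\sum_c\left|P_{L,s}(v,y)(c)-p^*_s(z,c)\right|\leq\frac1{6k\lambda}.
$$
\end{lemma}

\begin{proof}
We use induction on $j$. Fix $s$ and a level-$j$ address $(v,y)$ pointing to $z$. Let $p_r=P_{j-1,r}^{v^{(r)}}$ for $r\neq s$, and let $\delta_r$ be its deviation. By induction $\|\delta_r\|\leq D_{j-1}$.

We claim that the expected vote for $c$ is $\theta_s[p](z,c)$. By (P2), the pair $(i,h(v,y)+\rho)$ is distributed as $(i,q)$ conditioned on $q_s=z$. Given this pair, the addresses $(v^{(r)},y^{(r)})$ are independent for different $r$. Each is uniform among the addresses with old part $v^{(r)}$ that point to $q_r$. So the answers $a_r$ are independent with distributions $p_r(q_r)$. For $j=1$ the same holds by the choice of the $B_r$. This proves the claim.

Votes lie in $[-1,1]$. By Hoeffding's inequality, the average of $R$ independent votes is more than $\eta$ away from its expectation with probability at most $2e^{-R\eta^2/2}$. There are at most $2^{t(2t+3k)+\ell}$ triples $(v,y,c)$. By a union bound and the choice of $R$, we can fix the samples so that all averages are within $\eta$. Theorem~\ref{thm:stability}, with $D=D_{j-1}$, now applies at every address. It gives
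\begin{equation}\label{eq:expand}
\left|\frac{P_{j,s}(v,y)(c)}{p^*_s(z,c)}-1-\sum_{r\neq s}(\Pi J_{sr}\delta_r)(z,c)\right|\leq D_{j-1}.
\end{equation}

Fix $v$, choose $y$ uniformly, and draw $c$ from $p^*_s(z)$. In (\ref{eq:expand}), both $z$ and the functions $\delta_r$ now vary with $y$. To bound the $r$th summand, condition on all entries of $y$ except $y_r$. This fixes $v^{(r)}$ and hence $\delta_r$, while $z$ remains uniform. By Lemma~\ref{lem:contraction}, the summand has $L^2$ norm at most $D_{j-1}$. The triangle inequality then shows that $P_{j,s}(v,y)(c)/p^*_s(z,c)-1$ has $L^2$ norm at most $(d+1)D_{j-1}=D_j$. The deviation of $P^v_{j,s}$ is the conditional expectation of this random variable given $(z,c)$, so its norm is also at most $D_j$. Thus $P_{j,s}$ is accurate.

The last assertion follows from the first bound of Theorem~\ref{thm:stability} at level $L$, since $3k\lambda D_{L-1}=1/(6k\lambda)$.
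\end{proof}

Define tables $\widetilde p$ by $\widetilde p_s(z)=P_{L,s}(v,0)$, where $v$ is the standard expansion of $z$.

\begin{lemma}\label{lem:description}
We have $V(\widetilde p)\geq\eps/2$. The tables $\widetilde p$ can be computed, without further access to $x$, from a string of
$$
N=kLR(\lceil\log n\rceil+1+k^2t)+\ell k^{L+1}R^{2d}
$$
bits.
\end{lemma}

\begin{proof}
Replace the tables $p^*_s$ by $\widetilde p_s$ one at a time. By Lemma~\ref{lem:accurate}, each replacement changes the value by at most $1/(6k\lambda)$. So $V(\widetilde p)\geq\eps-1/(6\lambda)\geq\eps/2$.

The first part of the string lists, for each of the $kLR$ samples, the index $i$, the bit $x_i$, and the new parts $y^{(r)}$. The new parts determine $\rho$. Now evaluate all $\widetilde p_s(z)$ by following the recursive definition of the rules. The first part of the string determines which addresses are visited. The only information still missing consists of the values $B_r(q_r)$ used in the level-1 votes. We list these values, without repetitions, in the order in which they are first needed.

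To count them, fix the sequence of blocks $s_L,\ldots,s_0$ along which the recursion descends. We claim that among the level-$j$ addresses visited along this sequence, each entry of the old part takes at most $R$ values, and the whole new part takes at most $R$ values. At level $L$ these numbers are at most 2 and 1. Going down one level, each entry of $v^{(r)}$ is a fixed function either of one entry of $v$ or of $y$, and $y^{(r)}$ comes from one of $R$ samples. This proves the claim.

Hence at most $R^{w_0}$ old parts occur at level 0. A needed value $B_r(q_r)$ is specified by such an old part together with one of $R$ level-1 samples. There are at most $k^{L+1}$ sequences of blocks, and $w_0+1\leq 2d$. So at most $k^{L+1}R^{2d}$ symbols are needed. We pad the string to length $N$.
\end{proof}

\subsection{The lower bound for arbitrary encodings}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that every $(k,2,\eps)$-masked code with $\ell$-bit symbols and blocks of size at most $2^t$ satisfies
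$$
n\leq(\ell/\eps)^{c_0k}\,(2t)^{c_0k^2\log k}.
$$
\end{theorem}

\begin{proof}
For each $x$, take the string and the tables $\widetilde p$ of Lemma~\ref{lem:description}. Let $\widetilde x_i\in[-1,1]$ be the expectation of $f_i(q,a)$, where $q$ is the decoder's query on input $i$ and $a$ is drawn from $\widetilde p$. The vector $\widetilde x$ depends only on the string, and
$$
\frac1n\sum_i(-1)^{x_i}\widetilde x_i=V(\widetilde p)\geq\eps/2 .
$$
By Hoeffding's inequality, a fixed $\widetilde x$ satisfies this for at most a fraction $e^{-\eps^2n/8}$ of all $x$. There are only $2^N$ strings, so $N\geq\eps^2n/8$.

We have $k^L\leq k(2t)^{k\ln k}$, and therefore $R\leq(\ell/\eps)^7(2t)^{O(k\log k)}$. Substituting this into $N$ gives $n/\log n\leq(\ell/\eps)^{O(k)}(2t)^{O(k^2\log k)}$. The theorem follows because $n/\log n\geq\sqrt n/2$.
\end{proof}

Taking $t=\lceil\log m\rceil$, we obtain:

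\begin{corollary}
For fixed $k$ and $\eps$, a $(k,2,\eps)$-masked code with $\ell\leq n^{1/(2c_0k)}$ has length
$m=\exp(\Omega(n^{1/(2c_0k^2\log k)}))$.
\end{corollary}

\subsection{A sharper bound for linear codes with Shamir masks}

For linear codes we can propagate subspaces exactly, so errors do not accumulate. We first prune the decoder, so that about $\ell$ samples capture everything that matters at a position.

\begin{lemma}\label{lem:prune}
For every linear $(k,T,\eps)$-masked code there are a set $E$ of pairs $(i,q)$ of probability at least $\eps$, spaces $U_s(z)\subseteq V_s(z)$, and vectors $\phi_s(i,q)\in U_s(q_s)$ for $(i,q)\in E$, such that:
\begin{enumerate}
\item $x_i=\sum_s\phi_s(i,q)$ for all $(i,q)\in E$.
\item For any $s$, $z$ and $R$, draw $R$ independent pairs $(i,q)$ conditioned on $q_s=z$. Then the vectors $\phi_s(i,q)$ of those pairs that lie in $E$ span $U_s(z)$, except with probability at most $\ell e^{-\eps R/(k\ell)}$.
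\end{enumerate}
\end{lemma}

\begin{proof}
Start with the set $E$ of all pairs that satisfy the condition in Definition~\ref{def:linear}. For each of them fix a decomposition $x_i=\sum_s\phi_s(i,q)$ with $\phi_s(i,q)\in V_s(q_s)$. At all times, let $U_s(z)$ be the span of the $\phi_s(i,q)$ with $(i,q)\in E$ and $q_s=z$. Put $\beta=\eps/(k\ell)$. Suppose some $U_s(z)$ has a subspace $U'$ of codimension $c\geq 1$ with
$$
\Pr[(i,q)\in E\mbox{ and }\phi_s(i,q)\notin U'\mid q_s=z]<\beta c .
$$
Then delete these pairs from $E$, and repeat. Such a step lowers $\dim U_s(z)$ by at least $c$. So all steps for a given $(s,z)$ together delete conditional probability at most $\beta\ell$. The total probability deleted is at most $k\beta\ell=\eps$, and at least $\eps$ remains.

When the process has stopped, draw the $R$ pairs one by one. If the span so far has codimension $c$ in $U_s(z)$, then the next pair enlarges it with probability at least $\beta c$. So the expected codimension at the end is at most $\ell(1-\beta)^R$, and the second property follows from Markov's inequality.
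\end{proof}

\begin{theorem}\label{thm:linear}
Fix $k>T\geq 2$ and $\eps$, and let $W=\lceil 2(k-1)/(T-1)\rceil$. Every linear $(k,T,\eps)$-masked code with Shamir masks of degree $T$, over any finite field, satisfies
$$
n=\widetilde O\left(\ell\,(t+\ell)^{W-1}\right).
$$
\end{theorem}

\begin{proof}
We may assume $t,\ell\leq n$. We choose the parameters $L$, $w_j$ and $R$ afresh. Let $\tau=(T-1)/(k-1)<1$ and $L=\lceil(3/\tau)\ln(2t)\rceil$, and put
$$
w_L=2t,\qquad w_{j-1}=w_j-\lfloor\tau w_j\rfloor+1 .
$$
If $w_j\geq W$, then $\tau w_j\geq 2$, and so $w_{j-1}\leq(1-\tau/3)w_j$. If $w_j<W$, then $w_{j-1}<W$ as well: an increase happens only when $w_j<1/\tau$, and then $w_j+1<2/\tau$. By the choice of $L$, it follows that $w_0\leq W-1$. Let $R=\lceil c_1\ell\log^2n\rceil$ for a large constant $c_1=c_1(k,\eps)$.

For $s\in[k]$ and a set $Z\subseteq[k]\setminus\{s\}$ of size $T-1$, define
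$$
\pi_{s,Z}(X)=\frac X{\alpha_s}\prod_{r\in Z}\frac{X-\alpha_r}{\alpha_s-\alpha_r}.
$$
For every $z\in\F^\nu$, the tuple $(\pi_{s,Z}(\alpha_r)z)_{r\in[k]}$ lies in $H$. It equals $z$ in coordinate $s$ and vanishes on $Z$.

Apply Lemma~\ref{lem:prune}. At least $\eps n$ indices $i$ occur in $E$, and for each of them we choose one pair $(i,q)\in E$. We now build a forest. A \emph{node} of level $j$ is a pair $(s,v)$ with $v\in(\F^\nu)^{w_j}$. Its \emph{position} is the sum $z$ of the entries of $v$, and its \emph{space} is $U_s(z)$. The roots have level $L$. They are the standard expansions of the $k$ coordinates of each chosen $q$.

For each level $j\geq 1$ and block $s$, draw $R$ independent samples $(i,\rho)$ from the distribution of $(i,q)$ conditioned on $q_s=0$. Also fix sets $Z_1,\ldots,Z_{w_j}$ as above, such that each $r\neq s$ lies in at least $\lfloor\tau w_j\rfloor$ of them. For example, take consecutive intervals in a cyclic order of $[k]\setminus\{s\}$. For a level-$j$ node $(s,v)$, define $h\in H$ by
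$$
h_r=\sum_\mu\pi_{s,Z_\mu}(\alpha_r)v_\mu .
$$
The node gets one child in block $r$ for every sample and every $r\neq s$. The entries of this child are $\rho_r$ and the vectors $\pi_{s,Z_\mu}(\alpha_r)v_\mu$ with $r\notin Z_\mu$, padded with zeros to length $w_{j-1}$. Its position is $h_r+\rho_r$.

Call the node \emph{spanned} if its space is spanned by the vectors $\phi_s(i,h+\rho)$, taken over the samples with $(i,h+\rho)\in E$. The nodes of level $j$ depend only on samples of higher levels. So by (P2) and Lemma~\ref{lem:prune}, each node fails to be spanned with probability at most $\ell e^{-\eps R/(k\ell)}$. There are at most $kn(kR)^L$ nodes of positive level. The logarithm of this number is $O(\log n\cdot(\log n+\log c_1))$, whereas $\eps R/(k\ell)\geq c_1\eps(\log^2n)/k$. For large $c_1$ we can therefore fix samples for which all these nodes are spanned.

By the first property in Lemma~\ref{lem:prune}, the space of a spanned node lies in the span of its children's spaces and the sampled functions $x_i$. Each chosen $x_i$ lies in the span of the root spaces. The coordinate functions are linearly independent, so
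$$
\eps n\leq kLR+k\ell\cdot(\mbox{number of distinct positions at level 0}).
$$

Every nonzero entry of a node is a scalar times a generator. The generator is one of the $b_{s,\mu}$ or a coordinate of a sampled $\rho$, so there are at most $2kt+k^2LR=\widetilde O(t+\ell)$ choices for it. The scalar is a product of at most $L$ numbers of the form $\pi_{s,Z}(\alpha_r)$. There are at most $k^22^k$ such numbers, and hence at most $(L+1)^{k^22^k}=\widetilde O(1)$ products. A position at level 0 is a sum of at most $W-1$ entries. So there are $\widetilde O((t+\ell)^{W-1})$ such positions, which proves the theorem.
\end{proof}

\section{Lower Bounds for Private Information Retrieval}

\subsection{Schemes with arbitrary servers}

By merging servers, we can make the exponents in Theorem~\ref{thm:main} depend only on the ratio $k/T$.

\begin{theorem}\label{thm:pir}
Let $k>T\geq 2$ and $\kappa=\lceil k/\lfloor T/2\rfloor\rceil$, so that $3\leq\kappa\leq 4k/T$. Every $k$-server PIR scheme with $T$-wise independent masks, query size $t$, answer size $\ell$ and recovery probability $1/2+\eps$ satisfies
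$$
n\leq(T\ell/\eps)^{c_0\kappa}\,(2Tt)^{c_0\kappa^2\log\kappa}.
$$
\end{theorem}

\begin{proof}
Partition the servers into $\kappa$ sets of at most $\lfloor T/2\rfloor$ servers each. Treat each set as one block. Its group is the product of the members' groups, and its symbol is the concatenation of their answers. Two blocks involve at most $T$ servers, so $H$ is pairwise independent with respect to the blocks. Now apply Theorem~\ref{thm:main} with $\kappa$, $Tt$ and $T\ell$ in place of $k$, $t$ and $\ell$.
\end{proof}

\begin{corollary}
Fix $k>T\geq 2$ and $\eps$, and let $\delta=1/(2c_0\kappa^2\log\kappa)$. Every $k$-server PIR scheme with $T$-wise independent masks and recovery probability $1/2+\eps$ has communication $\Omega(n^\delta)$. If its query size is $t\leq n^\delta$, then its answer size is $\ell=\Omega(n^{T/(8c_0k)})$.
\end{corollary}

The second statement is optimal up to the absolute constant in the exponent, since the curve scheme achieves $t\leq n^\delta$ and $\ell=O(n^{T/k})$ for large $n$.

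Theorem~\ref{thm:pir} also applies when $k$ grows. Suppose $T$ and $\eps$ are fixed, and $t$ and $\ell$ are polylogarithmic in $n$. Then $\log n=O(k^2\log k\log\log n)$, so the scheme needs $k=\Omega(\sqrt{\log n}/\log\log n)$ servers.

\subsection{Linear schemes with Shamir masks}

\begin{theorem}\label{thm:pirlinear}
Fix $k>T\geq 2$ and $\eps$. Let $\mathcal C(n)$ be the least communication of a linear $k$-server PIR scheme with Shamir masks of degree $T$ and recovery probability $1/2+\eps$. Then
$$
\widetilde\Omega\left(n^{1/\lceil 2(k-1)/(T-1)\rceil}\right)\leq\mathcal C(n)\leq O\left(n^{1/\lfloor(2k-1)/T\rfloor}\right).
$$
\end{theorem}

\begin{proof}
Theorem~\ref{thm:linear} gives $n=\widetilde O((t+\ell)^W)$, which is the lower bound. The upper bound is the curve scheme of Woodruff and Yekhanin.
\end{proof}

As $T$ and $k/T$ grow, both exponents are $(1+o(1))T/(2k)$. At the other extreme, when $k\geq 4$ and $T=k-1$, the communication lies between $\widetilde\Omega(n^{1/3})$ and $O(n^{1/2})$.

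\section{Conclusion and Future Work}

For any constant number of servers and constant advantage, pairwise independent linear masks force polynomial communication, regardless of what the servers and the user compute. For linear schemes with Shamir masks, low-degree interpolation is close to the best possible method. Subpolynomial schemes that tolerate collusion must therefore generate their queries in some other way.

Several questions remain. For nonlinear schemes our exponent for total communication is of order $1/(\kappa^2\log\kappa)$, whereas the upper bound has exponent of order $1/\kappa$. Most of the loss comes from the growth of errors in Lemma~\ref{lem:accurate}. For linear schemes, it would be interesting to know whether the true exponent is governed by $T$ or by $T-1$. Our proofs also do not cover replicated secret sharing, where two servers learn nothing about the secret but have parts of their shares in common.

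Finally, the questions of Wehner and de Wolf~\cite{WW} about unrestricted queries are not settled here: a superlogarithmic lower bound for general 2-server PIR, and a superpolynomial lower bound for general codes with three or more queries. Our method relies on moving one query while holding another fixed, which is impossible when the mask is $(z,\ldots,z)$.

\end{document}
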